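\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\data}{\mathcal{D}}
\newcommand{\dz}{\mathsf{d}_0}
\newcommand{\Si}{\Sigma_{\mathsf{i}}}
\newcommand{\So}{\Sigma_{\mathsf{o}}}
\newcommand{\real}{\textnormal{\textsc{Real}}}
\newcommand{\nra}{\ensuremath{\mathsf{NRA}}}
\newcommand{\ura}{\ensuremath{\mathsf{URA}}}
\newcommand{\draa}{\ensuremath{\mathsf{DRA}_{\mathsf{ido}}}}
\newcommand{\nratf}{\ensuremath{\mathsf{NRA}_{\mathsf{tf}}}}
\newcommand{\rt}{\ensuremath{\mathsf{RT}}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\scan}{\mathsf{scan}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Exp}{\textnormal{\textsc{ExpTime}}}
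\newcommand{\TwoExp}{\textnormal{\textsc{2ExpTime}}}

\title[Undecidability by Counting Requests]{Unbounded Synthesis from Universal
Register Automata: Undecidability by Counting Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Register transducers model reactive systems that store, compare and output data
from an infinite set. Exibard, Filiot and Reynier proved that one cannot decide
whether a universal register automaton is realised by such a transducer, when no
bound on the transducer's registers is given. We give a short proof that relies
only on the halting problem for two-counter machines. The specification is a
request-grant property with one register and a co-B\"uchi condition. On distinct
input data its number of pending requests never decreases, and cannot exceed the
number of registers of the transducer. Once this number has stabilised, the
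transducer simulates the counters exactly. We also give short proofs, along
known lines, of the other entries in their classification of bounded and
unbounded synthesis.
\end{abstract}

\maketitle

\section*{Introduction}

\emph{Reactive synthesis} asks for a machine that answers every input signal with
an output signal, so that the resulting infinite word satisfies a given
\emph{specification}. For finitely many signals and $\omega$-regular
specifications, the existence of such a machine is decidable~\cite{BL69}. Signals
that carry identifiers lead to \emph{data words}. Specifications are then given by
\emph{register automata}~\cite{KF94}, and machines by \emph{register transducers}.
Both have finitely many registers, whose contents they compare for equality with
the datum being read.

The usual example is a server which must eventually grant the request of each
client. A \emph{universal} register automaton (\ura) expresses this by starting,
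at every request, a run which remembers the client and waits for the grant.
Khalimov, Maderbacher and Bloem~\cite{KMB18} showed that synthesis from universal
co-B\"uchi register automata is decidable if the number of registers of the
transducer is given (\emph{bounded synthesis}), and left the unbounded problem
open. Exibard, Filiot and Reynier~\cite[Theorem~3.3]{EFR21} proved that unbounded
synthesis from \ura{} is undecidable.

\subsubsection*{Contributions}
Our main contribution is a simpler proof of this theorem
(Theorem~\ref{thm:main}). We ask the server to output instructions of a
two-counter machine. Every increment is a request, to be granted by a later
decrement, \emph{and every decrement is a request, to be granted by a later
increment}. On distinct input data, each of these instructions opens one request
and closes at most one. A server with $k$ registers cannot have more than $k$
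pending requests, so from some point on each closes exactly one. From then on,
the numbers of pending increments are exact counters.

The only external result in this proof is Minsky's theorem. The automaton is
written out in four lines, has one register and is co-B\"uchi. The transducer
built from a halting computation is a single cycle that performs no test.

The theorem belongs to a classification in~\cite{EFR21}, recalled in
Table~\ref{tbl}. To make all of it available in a few pages, we also prove the
other entries. These proofs are independent of the main one. They are shortened
arrangements of known ideas, and they use the standard results cited where they
are needed.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & \ura & \nra & \draa & \nratf\\
\midrule
Unbounded & \textbf{Undecidable} & Undecidable & \Exp-complete & Not treated\\
 & (Thm.~\ref{thm:main}) & (Thm.~\ref{thm:nra}) & (Thm.~\ref{thm:dra})
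 & (open in~\cite{EFR21})\\[1mm]
Bounded & \TwoExp & Undecidable & \TwoExp & \TwoExp\\
 & (Thm.~\ref{thm:bura}) & (Thm.~\ref{thm:nra}) & (Thm.~\ref{thm:bura})
 & (Thm.~\ref{thm:tf})\\
\bottomrule
\end{tabular}
\medskip
\caption{The classification of~\cite{EFR21}, for universal, nondeterministic,
deterministic input-driven and test-free nondeterministic specifications. The
bound $k\geq 1$ is given in unary.}\label{tbl}
\end{table}

\subsubsection*{Related Work}
The proof in~\cite{EFR21} starts from the undecidability of universality for
nondeterministic register automata, which rests on an encoding of Post's
correspondence problem into data words~\cite{NSV04}. It forms a union of three
specifications by a product construction. Its transducer collects distinct input
data, and then either outputs a renamed witness or, if it has received too few
data, repeats them all forever. We need neither the universality theorem, nor the
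product, nor the renaming, nor the two cases. We do keep one observation from that
proof: data which a transducer still has to output, and will not read again, must
be in its registers.

A second route goes through lossy counter machines. Clemente, Lasota and
Pi\'orkowski~\cite{CLP20} use their finiteness problem for timed synthesis games,
and Pi\'orkowski~\cite{Pio22} proves undecidability for analogous games with
two-register conditions. Lasota, Lehaut, Parreaux and Pi\'orkowski~\cite{LLPP26}
treat one-clock conditions, again by reductions from lossy machines, and announce
the corresponding results for one register. We therefore claim no priority for the
restriction to one register.

Our proof uses no result on lossy machines, but it adapts an idea of
Mayr~\cite{May03}: if errors move a total in one direction only, and the machine
is restarted forever, then eventually a simulation is free of errors. Coding a
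counter by data values which await a match, at the price of spurious decrements,
is taken from Demri and Lazi\'c~\cite{DL09}; see also~\cite{FMP20} for games. What
we add is the symmetric request-grant rule, through which the registers of the
unknown transducer bound the number of errors.

For the decidable cases, the restriction to finitely many data goes back
to~\cite{KF94}, the reduction to a finite alphabet of actions
to~\cite{KMB18,EFR21} (see~\cite{EFK22} for other data domains), and the use of
distinct inputs for test-free automata to~\cite{EFR21}.

\section{Data Words and Register Automata}

We use the models of~\cite{EFR21}. Fix a countably infinite set $\data$ of
\emph{data} and an element $\dz\in\data$, and write $[k]=\{1,\dots,k\}$. A
\emph{data word} is an infinite sequence of pairs $(\sigma,d)$, where $\sigma$ is
a \emph{label} from a finite alphabet and $d\in\data$.

A \emph{register automaton} has a finite set $Q$ of states, each with a
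\emph{priority} in $\N$, an initial state, and a finite set $R$ of registers, which
initially contain $\dz$. It has finitely many transitions $(q,\sigma,\phi,Y,q')$,
where $Y\subseteq R$ and the \emph{test} $\phi$ is a Boolean combination of $\top$
and of atoms $r^=$, $r^{\neq}$ with $r\in R$. The atoms compare the current datum
with the content of $r$. The transition can be taken from $q$ on $(\sigma,d)$ if
$d$ passes $\phi$. It assigns $d$ to the registers in $Y$ and leads to $q'$. A
\emph{configuration} consists of a state and a \emph{valuation} $\tau:R\to\data$.

Runs are infinite: a sequence of transitions that blocks is not a run. A run is
\emph{accepting} if the largest priority it sees infinitely often is even, and
\emph{rejecting} otherwise. With priorities $0$ and $1$ only, this is a
\emph{co-B\"uchi} condition. A nondeterministic automaton (\nra) accepts the words
with an accepting run. A universal automaton (\ura) accepts the words with no
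rejecting run. A \emph{deterministic} automaton is an \nra{} in which at most one
transition can be taken from each configuration on each letter.

\section{Synthesis of Register Transducers}

Let $\Si$ and $\So$ be finite alphabets of input and output labels. An interaction
proceeds in \emph{rounds} $t=1,2,\dots$ and produces a data word
\[
(\sigma_1,x_1)(a_1,y_1)\,(\sigma_2,x_2)(a_2,y_2)\cdots,
\]
where $(\sigma_t,x_t)\in\Si\times\data$ is the input of round $t$ and
$(a_t,y_t)\in\So\times\data$ is its output. A \emph{specification} is a set of
such words. Automata defining specifications alternate between input states and
output states.

A \emph{register transducer} has finitely many states and $k\geq1$ registers, which
initially contain $\dz$. In round $t$ it sees $\sigma_t$ and the set
$E\subseteq[k]$ of registers that contain $x_t$. As a function of these and of its
state, it chooses a new state and a triple
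$(X,a,j)\in 2^{[k]}\times\So\times[k]$. It stores $x_t$ in the registers of $X$,
and then outputs the label $a$ with the content of register $j$.

A transducer \emph{realises} a specification if, on every input, the word it
produces belongs to the specification. For a class $\mathcal S$ of automata,
$\real(\mathcal S,\rt)$ asks whether the language of a given $A\in\mathcal S$ is
realised by some register transducer, and $\real(\mathcal S,\rt[k])$ asks for one
with at most $k$ registers.

\section{Unbounded Synthesis}

\subsection{Undecidability Results}

Let $\Gamma=\{\inc_c,\dec_c,\zero_c\mid c=1,2\}$. These instructions act on
$\N^2$: $\inc_c$ adds $1$ to component $c$, $\dec_c$ subtracts $1$ from it, and
$\zero_c$ changes nothing but requires component $c$ to be $0$. A word
$b_1\cdots b_n\in\Gamma^*$ is \emph{executable} if there are
$v_0,\dots,v_n\in\N^2$ such that each $b_p$ leads from $v_{p-1}$ to $v_p$. We use
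the halting problem in the following form.

\begin{thm}[Minsky~\cite{Min67}]\label{thm:minsky}
Given a regular language $H\subseteq\Gamma^*$ whose words all begin and end with
$\zero_1\zero_2$, it is undecidable whether $H$ contains an executable word.
\end{thm}

Here $H$ is the language of the control graph of a two-counter machine, which is
made to test both counters at the start, and to empty and test them before it
halts.

\begin{thm}[Main theorem]\label{thm:main}
$\real(\ura,\rt)$ is undecidable, even for co-B\"uchi automata with one register.
\end{thm}

\begin{proof}
Let $H$ be as in Theorem~\ref{thm:minsky}. We take a single input label and
$\So=\Gamma$. The labels $\inc_c$ and $\dec_c$ are \emph{opposite} to each other.
Round $i$ is a \emph{request} if $a_i$ is an increment or a decrement. A later
round $j$ \emph{grants} it if $a_j$ is opposite to $a_i$ and $y_j=x_i$. A request
$i\leq t$ is \emph{pending at time $t$} if no round $j\leq t$ grants it. The
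specification $S$ consists of three conditions.
\begin{enumerate}
\item[(S1)] Every suffix of $a_1a_2\cdots$ has a factor in $H$.
\item[(S2)] Every request is granted.
\item[(S3)] If $a_t=\zero_c$, then no request labelled $\inc_c$ is pending at time
$t$.
\end{enumerate}
We construct a \ura{} for $S$, and show that a register transducer realises $S$ if
and only if $H$ contains an executable word.

\medskip\noindent\emph{The automaton.}
Let $B$ be a complete deterministic finite automaton for $\Gamma^*H$. The initial
state is $\scan$, of priority $0$. The other states have priority $1$: they are the
non-final states of $B$, a state $\wait_a$ for each increment or decrement $a$, and
$\err$. Each state has an input copy and an output copy. Reading an input leads
from the first to the second without a test. In $\scan$, and only there, it also
stores the input datum in the register $r$. On an output with label $b$, the
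automaton can
\begin{itemize}
\item go from $\scan$ to $\scan$, to the initial state of $B$, or to $\wait_b$ if
this state exists;
\item follow the $b$-transition of $B$, provided its target is not final;
\item stay in $\err$, or stay in $\wait_a$, the latter subject to $r^{\neq}$ if $b$
is opposite to $a$;
\item go from $\wait_{\inc_c}$ to $\err$ if $b=\zero_c$.
\end{itemize}
A run is rejecting exactly when it remains forever in $B$, remains forever in some
$\wait_a$, or reaches $\err$. Such runs exist exactly when (S1), (S2) or (S3)
fails, respectively.

\medskip\noindent\emph{From an executable word to a transducer.}
Let $u=b_1\cdots b_n\in H$ be executable. Both counters start and end at $0$, so we
can pair the $m$th $\inc_c$ of $u$ with its $m$th $\dec_c$, for all $m$ and $c$.
The increment comes first, and counter $c$ is positive between the two, so no
$\zero_c$ separates them. Let $\pi$ be the involution of $[n]$ which exchanges
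paired positions and fixes the others.

The transducer has $n$ registers and counts rounds modulo $n$. In a round
$t\equiv p \pmod n$, it stores $x_t$ in register $p$, and outputs $b_p$ with the
content of register $\pi(p)$. Its labels form $u^\omega$, so (S1) holds. If $t$ is
a request, then $\pi(p)\neq p$, so one of the next $n-1$ rounds is congruent to
$\pi(p)$. That round has the opposite label and outputs register $p$, which still
contains $x_t$. This gives (S2). If $b_p=\inc_c$, that round lies in the same copy
of $u$, with no $\zero_c$ in between, which gives (S3). None of this depends on the
input data.

\medskip\noindent\emph{From a transducer to an executable word.}
Suppose that a transducer with $k$ registers realises $S$, and run it on pairwise
distinct data $x_1,x_2,\dots$ Let $N_t$ be the number of requests pending at time
$t$. If $i$ is one of them, then $x_i$ will be output after round $t$, by (S2), and
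will never be input again. So $x_i$ is in a register at the end of round $t$. Hence
$N_t\leq k$.

A zero test neither opens nor grants a request. Any other round opens one request
and grants at most one, because the $x_i$ are distinct. Thus $N_t$ is
nondecreasing, and so it is constant from some time $t_0$ on. After $t_0$, every
increment or decrement therefore grants exactly one pending request.

Let $v_t\in\N^2$ count the requests labelled $\inc_1$ and those labelled $\inc_2$
which are pending at time $t$, and let $t>t_0$. If $a_t=\inc_c$, round $t$ opens an
$\inc_c$ request and closes a $\dec_c$ request. If $a_t=\dec_c$, it does the
reverse. If $a_t=\zero_c$, nothing changes, and component $c$ of $v_t$ is $0$ by
(S3). In each case $a_t$ leads from $v_{t-1}$ to $v_t$. So all factors of
$a_{t_0+1}a_{t_0+2}\cdots$ are executable, and by (S1) one of them is in $H$.
\end{proof}

\begin{rem}
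In~\cite{KMB18}, a transducer outputs before it stores. The proof holds under this
convention too, since the transducer above never outputs, in a request round, the
register it writes in that round.
\end{rem}

For nondeterministic specifications, undecidability already lies in the inputs. As
in~\cite{EFR21}, we derive it from the undecidability of whether an \nra{} over
finite data words, accepting by final states, accepts all words~\cite{NSV04}. We use
this result nowhere else.

\begin{thm}\label{thm:nra}
$\real(\nra,\rt)$ is undecidable, and so is $\real(\nra,\rt[k])$ for every
$k\geq1$.
\end{thm}

\begin{proof}
Let $A$ be an \nra{} over finite data words and $\#$ a new label. Consider the
specification ``the input has no $\#$, or its prefix before the first $\#$ is
accepted by $A$''. An \nra{} recognises it by guessing the case and ignoring the
outputs. If $A$ accepts all words, every transducer realises it. If $A$ does not
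accept $w$, no output is correct on an input that begins with $w$ followed by a
$\#$.
\end{proof}

\subsection{A Decidable Subclass: Input-Driven Outputs}

A deterministic specification has \emph{input-driven outputs} (\draa) if the test of
each output transition has the form $r^=$. To solve this case we replace $\data$ by
a finite set. Call two valuations $\tau,\tau'$ of $R$ \emph{similar} if
$\tau(r)=\tau(s)\Leftrightarrow\tau'(r)=\tau'(s)$ for all $r,s\in R$.

\begin{lem}[cf.~\cite{KF94}]\label{lem:few}
Let $F\subseteq\data$ with $|F|>|R|$, and let $\tau$ be similar to $\tau'\in F^R$.
For every $d\in\data$ there is $d'\in F$ with
$\{r\mid\tau(r)=d\}=\{r\mid\tau'(r)=d'\}$. Any such $d$ and $d'$ pass the same
tests, and assigning them to the same registers yields similar valuations.
\end{lem}

\begin{proof}
If $d=\tau(r)$ for some $r$, take $d'=\tau'(r)$. Otherwise take
$d'\in F\setminus\tau'(R)$. The set of registers containing the datum determines the
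outcome of every test. With the old equalities between registers, it also determines
the new ones.
\end{proof}

Recall that a parity game with $N$ positions and $m$ priorities can be solved in
time $N^{O(m)}$, and that its winner has a positional winning
strategy~\cite{Zie98}.

\begin{thm}\label{thm:dra}
$\real(\draa,\rt)$ is \Exp-complete. If a \draa{} is realised by a register
transducer, then it is realised by one with as many registers as the automaton.
\end{thm}

\begin{proof}
Let $A$ be a \draa, and fix $F\ni\dz$ of size $|R|+1$. Adam and Eve play on
$Q\times F^R$ from the initial configuration. Adam chooses input letters and Eve
output letters, with data in $F$, and the position follows $A$. Eve wins if $A$
never blocks and the run is accepting. This parity game can be solved in exponential
time. A transducer realising $L(A)$ is a winning strategy for Eve, because on inputs
from $F$ it outputs data from $F$.

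Conversely, fix a positional winning strategy for Eve. We build a transducer with
register set $R$, whose valuation we denote by $\nu$. Its state consists of a
position $(q,\tau')$ and a map $p:R\to R$, initially the identity. It maintains that
$A$ is in the configuration $(q,\nu\circ p)$ and that $\nu\circ p$ is similar to
$\tau'$.

On input $(\sigma,d)$, the transducer learns which registers of $A$ contain $d$. It
picks $d'$ by Lemma~\ref{lem:few} and plays $(\sigma,d')$ for Adam. If the
transition taken assigns to $Y\neq\varnothing$, it stores $d$ in a register outside
$p(R\setminus Y)$ and redirects $p$ on $Y$ to that register. Eve's reply takes a
transition with a test $s^=$. The transducer outputs her label with register $p(s)$,
and redirects $p$ to $p(s)$ on the registers assigned by this transition. By
Lemma~\ref{lem:few}, $A$ takes the same transitions on the real word as in the play,
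and the invariant is preserved. Eve wins the play, so the word is accepted.

\medskip\noindent\emph{Hardness.}
As in~\cite{EFR21}, we keep a tape in the registers. It is \Exp-hard to decide
whether an alternating Turing machine accepts from a tape of $\ell$ binary cells,
all $0$, which it never leaves, with $\ell$ in unary~\cite{CKS81}. We may assume
that each non-halting configuration has two moves, numbered $1$ and $2$. Take
$\Si=\So=\{1,2\}$ and registers $z_0,z_1,e_1,\dots,e_\ell$. The only states of even
priority form a sink, which allows all inputs and all outputs passing $z_0^=$.

The first input datum is stored in $z_1$, and leads to the sink if it equals $\dz$.
The first output must pass $z_0^=$. From then on, cell $h$ holds the bit $b$ when
$e_h$ and $z_b$ agree. The state records the machine state and the head position
$h$, and each round simulates a step. An input failing $e_h^=$ leads to the sink.
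Any other input reveals the scanned bit by comparison with $z_0$. The move is named
by the input label in a universal state, and by the output label in an existential
state. If the move writes $b$, the output transition tests $z_b^=$ and assigns to
$e_h$. The automaton enters the sink when the machine accepts, and blocks when it
rejects. This is a \draa{} of polynomial size, and Eve wins its game exactly when
the machine accepts.
\end{proof}

\section{Bounded Synthesis}

Let $k\geq1$ be given in unary. By definition, a transducer with $k$ registers is a
finite Mealy machine with input alphabet $I=\Si\times2^{[k]}$ and output alphabet
$O=2^{[k]}\times\So\times[k]$. We call the words over $I\times O$ that it produces
its \emph{behaviours}, and apply classical synthesis to them.

\begin{thm}[\cite{BL69,Pit07}]\label{thm:bl}
Given a nondeterministic parity automaton $P$ over a product of finite input and
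output alphabets, one can decide in exponential time whether some finite Mealy
machine has all its behaviours in $L(P)$, and whether some finite Mealy machine has
none in $L(P)$.
\end{thm}

Below, one step of $P$ simulates the two transitions of a round of a register
automaton. We leave implicit that $P$ records the larger of their two priorities in
its state.

\subsection{The case of universal specifications}

The next theorem also covers deterministic automata, which can be read universally
after completion with a rejecting sink.

\begin{thm}\label{thm:bura}
$\real(\ura,\rt[k])$ is in \TwoExp.
\end{thm}

\begin{proof}
Let $A$ be a \ura{} and $\alpha=(\sigma_t,E_t,X_t,a_t,j_t)_{t\geq1}$ a word over
$I\times O$. Data $x_1,x_2,\dots$ determine valuations $\nu_t$ of $[k]$: $\nu_0$ is
constantly $\dz$, and $\nu_t$ results from $\nu_{t-1}$ by assigning $x_t$ to $X_t$.
Call $\alpha$ \emph{bad} if the data can be chosen so that
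$E_t=\{j\mid\nu_{t-1}(j)=x_t\}$ for all $t$, and so that $A$ has a rejecting run on
the word with rounds $(\sigma_t,x_t)(a_t,\nu_t(j_t))$. A transducer realises $L(A)$
if and only if it has no bad behaviour.

Fix $F\ni\dz$ of size $|R|+k+1$. Apply Lemma~\ref{lem:few}, letter by letter, to the
joint valuation of $R\uplus[k]$. This moves all the $x_t$ into $F$, and changes
neither the sets $E_t$ nor the transitions of the run. So the bad words are
recognised by a parity automaton with states $Q\times F^{R\uplus[k]}$, which guesses
the $x_t\in F$ and the run, checks the $E_t$, and adds $1$ to all priorities. It has
exponential size, and Theorem~\ref{thm:bl} concludes.
\end{proof}

\subsection{The case of test-free specifications}

An \nra{} is \emph{test-free} (\nratf) if its input transitions have the test
$\top$, and its output transitions have a test of the form $r^=$ and assign nothing.

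\begin{thm}\label{thm:tf}
$\real(\nratf,\rt[k])$ is in \TwoExp.
\end{thm}

\begin{proof}
Let $A$ be an \nratf. Call an input \emph{fresh} if $\dz,x_1,x_2,\dots$ are pairwise
distinct, and call a transducer \emph{blind} if it ignores the set $E$. We claim that
$L(A)$ is realised with $k$ registers if and only if some blind transducer with $k$
registers is correct on fresh inputs.

On a fresh input $E$ is always empty. So a realising transducer remains correct on
these inputs if we make it always act as if $E=\varnothing$. Conversely, every input
is the image of a fresh one under a map $h:\data\to\data$ fixing $\dz$. A blind
transducer commutes with $h$. An accepting run of $A$ remains one after applying $h$,
since its tests only assert equalities. The claim follows.

A blind transducer is a Mealy machine from $\Si$ to $O$. Along a fresh input, let
$C\subseteq R\times[k]$ relate the registers of $A$ to the registers of the
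transducer with the same content. Initially $C=R\times[k]$. If $A$ assigns the input
datum to $Y$ and the transducer assigns it to $X$, then $C$ becomes
\[
C'=(Y\times X)\ \cup\ \{(r,j)\in C\mid r\notin Y,\ j\notin X\},
\]
and the output of register $j$ passes $r^=$ exactly when $(r,j)\in C'$. Hence a
parity automaton with states $Q\times2^{R\times[k]}$, which guesses a run of $A$,
recognises the words over $\Si\times O$ that are correct on fresh inputs. It has
exponential size, and Theorem~\ref{thm:bl} concludes.
\end{proof}

\section*{Conclusion}

Unbounded synthesis from universal register automata is undecidable already for a
request-grant property with one register. The reason is a count: each spurious
decrement raises the number of pending requests for good, and a transducer has only
finitely many registers to hold them. The argument uses universal branching to watch
every request, so it does not apply to unbounded synthesis from test-free
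nondeterministic automata, which~\cite{EFR21} leaves open.

\end{document}
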